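# The Max-Information of Differentially Private Quantum Learning via a Noncommutative Change of Measure Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(\varepsilon,\delta)$-differentially private algorithm can have unbounded mutual information with its sample, so change of measure arguments for it rely on approximate max-information. The known bounds on this quantity work pointwise in the output. That is not possible when the output is a quantum state, or when the records are entangled with test data. We prove a change of measure inequality that covers both situations, does not depend on any dimension, and is linear in $\delta$. It determines the worst-case $\tau$-approximate max-information of $n$ independent records asymptotically. The value is infinite for $\tau<n\delta$, and it is $(1+o(1))\big(n\varepsilon^2/4+\varepsilon\sqrt{n\log(1/\tau)}\big)$ above this threshold. Thus a quantum output can reveal as much about $n$ records as a purely private classical output can about $2n$, and no more. We apply the inequality to generalization error, privacy composition and data memorization.

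## I. Introduction

Let $P$ be the joint law of a sample and the output of a learning algorithm, and let $Q$ be the product of its marginals. An overfitting event $T$ is rare under $Q$, and one wants it to be rare under $P$. Liu, Fan and Gündüz [1] derive a family of inequalities for this purpose from data processing. The basic one is
$$P(T)\le \gamma\,Q(T)+E_\gamma(P\Vert Q),\tag{1}$$
where $E_\gamma$ is the hockey-stick divergence. They point out that, among their information measures, only $E_\gamma$ is usefully controlled by approximate differential privacy (DP). The control comes from Rogers, Roth, Smith and Thakkar [2]: on $n$ independent records,
$$E_\gamma(P\Vert Q)\le e^{-n\varepsilon^2}+O\big(n\sqrt{\delta/\varepsilon}\big)\quad\text{for some }\log\gamma=O\big(n\varepsilon^2+n\sqrt{\delta/\varepsilon}\big).\tag{2}$$

The authors of [1] also name quantum information as a natural area of application. Inequality (1) holds unchanged for quantum states, and $E_\gamma$ characterizes quantum DP [3], [4]. What is missing is a counterpart of (2). Generalization bounds for quantum learners are available in terms of mutual information and other divergences [5]–[7]. When $\delta>0$, however, no bound on mutual information can be free of both the alphabet size and the dimension.

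The quantum question does not reduce to the classical one. A fixed measurement of a private quantum model is a private classical algorithm. But a training loss is evaluated by a measurement that *depends on the sample*, and the measurements for different samples need not be compatible.

In this work we prove the quantum counterpart of (2), with asymptotically exact constants. To our knowledge it is the first dimension-free max-information bound for approximate quantum DP. Appendix A discusses related work.

## II. Our Contribution

Write $\mathsf M_N(n,\varepsilon,\delta,\tau)$ for the supremum of the $\tau$-approximate max-information of an $(\varepsilon,\delta)$-private learner with quantum output and $n$ independent records. For finite $N\ge2$, each record has a classical label with at most $N$ values. For $N=\infty$, the records are unrestricted and may be entangled with their test data. Section III gives the definitions. Throughout,
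$$\chi:=1-1/N\in[1/2,1].$$

**Theorem 1.** *Fix $N\in\{2,3,\dots,\infty\}$ and $\theta\in(0,1)$. Let $n\to\infty$ with $\varepsilon\to0$, $n\varepsilon^2\to\infty$, $\log(1/\tau)=o(n)$ and $(1+\theta)n\delta\le\tau\le1-\theta$. Then*
$$\mathsf M_N(n,\varepsilon,\delta,\tau)=(1+o(1))\left(\frac{\chi n\varepsilon^2}{4}+\varepsilon\sqrt{\chi n\log\frac1\tau}\right).\tag{3}$$
*If instead $\tau<\min\{1,n\delta\}$, then $\mathsf M_\infty(n,\varepsilon,\delta,\tau)=\infty$. Both lower bounds hold for i.i.d. classical records and learners that are private on all neighboring datasets.*

The proof is in Appendix D. Its main tool is an operator inequality
$$P\le(V+U)(V+U)^*+\Gamma,$$
built one record at a time. Here $VV^*$ behaves like the state of a purely private learner, $\Gamma$ is an error in probability, and $U$ is an error in amplitude. Adding amplitude errors by the triangle inequality would lose a factor of $n$. We make them orthogonal, and we pay for every increase of $\|U\|_2^2$ by an equal decrease of $\operatorname{Tr}\Gamma$. The sum of the two then grows by only $(1+O(\varepsilon))\delta$ per record.

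**Change of Measure Inequalities.** The decomposition gives an explicit inequality for every $n$, every $\delta$ and every $\varepsilon<\log2$ (Theorem 3). It improves (2) even when all systems are classical.

**Applications.**

- **Generalization Analysis.** We obtain a high-probability bound for approximately private quantum learners, and the exact level at which they can overfit.
- **Differential Privacy.** Strong composition holds for product outputs against joint measurements, with a failure probability linear in $n\delta$.
- **Data Memorization.** We find the exact exponent with which a private quantum model can confirm a candidate training set.

**Notation.** Logarithms are natural and Hilbert spaces are finite-dimensional. The positive part of a Hermitian $X$ is $[X]_+$. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. A *test* is an operator $0\le T\le I$, and $P(T):=\operatorname{Tr}PT$. Identity tensor factors are often omitted.

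## III. Information Measures

**Definition 1.** For states $P,Q$, let
$$E_\gamma(P\Vert Q):=\operatorname{Tr}[P-\gamma Q]_+=\max_T\big(P(T)-\gamma Q(T)\big),$$
$$I^\tau_\infty(P\Vert Q):=\inf\{\log\gamma:\ \gamma\ge1,\ E_\gamma(P\Vert Q)\le\tau\}.$$

When $Q$ is the product of the marginals of $P$, we call $I_\infty^\tau$ the *$\tau$-approximate max-information*, as in [1, Sec. VI]. The divergence $E_\gamma$ does not increase under channels.

We use a learning model in the style of [5]. Record $k$ is a state $\psi_k$ on $R_kA_k$, and the records are independent. The learner receives $A_k$. The system $R_k$ holds everything kept for evaluation, such as a label or a test copy, and its marginal is $\omega_k$. A learner is a channel $\mathcal N:A_1\cdots A_n\to B$, and we set
$$P:=(\mathrm{id}\otimes\mathcal N)(\psi_1\otimes\cdots\otimes\psi_n),\qquad Q:=P_B\otimes\omega_1\otimes\cdots\otimes\omega_n.\tag{4}$$

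Our only assumption is that an observer with all the evaluation data cannot tell whether record $k$ or a fresh copy was used.

**Definition 2.** Let $R_k'$ be a copy of $R_k$, and let $F_k$ be the unitary that swaps them. A state $P$ on $BR_1\cdots R_n$ is *$(\varepsilon,\delta)$-private relative to* $\omega_1,\dots,\omega_n$ if
$$E_{e^\varepsilon}\big(P\otimes\omega_k\,\big\Vert\,F_k(P\otimes\omega_k)F_k\big)\le\delta\qquad\text{for every }k,\tag{5}$$
where the extra factor $\omega_k$ is on $R'_k$. It has *type $N$* if each $R_k$ has a basis of at most $N$ vectors in which $\omega_k$ is diagonal and $P$ is block diagonal. Every state has type $\infty$.

Given such a $P$, we always define $Q$ as in (4). The quantity $\mathsf M_N$ is the supremum of $I^\tau_\infty(P\Vert Q)$ over private states of type $N$. Condition (5) follows from the usual notions of privacy in the following two cases.

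- **Classical labels.** Let $\psi_k=\sum_z\omega_k(z)|z\rangle\langle z|\otimes\phi_z$, where the examples $\phi_z$ may be quantum, and let $\rho_s$ be the output on the dataset $s$. Quantum DP requires $E_{e^\varepsilon}(\rho_s\Vert\rho_{s'})\le\delta$ for neighboring $s,s'$. The left side of (5) is an average of these divergences.
- **Entangled records.** Suppose $\mathcal N$ is $(\varepsilon,\delta)$-DP in the presence of a reference system, with two inputs being neighbors if they agree after some $A_k$ is traced out. The two states in (5) are outputs on such neighbors.

## IV. Change of Measure Inequalities

Assume $0<\varepsilon<\log2$, and put
$$a:=e^\varepsilon-1,\quad v:=\frac{\chi na^2}{4(1-a)},\quad \Lambda:=\frac{1+a}{1-a}\,n\delta,\quad u:=\min\Big\{1,\frac{na^2+2a}{1-a}\Big\}.\tag{6}$$
As $\varepsilon\to0$, we have $v=(1+o(1))\chi n\varepsilon^2/4$ and $\Lambda=(1+o(1))n\delta$.

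**Theorem 2.** *Let $P$ be $(\varepsilon,\delta)$-private of type $N$. There are operators $V$, $U$ and $\Gamma\ge0$ such that*
$$P\le(V+U)(V+U)^*+\Gamma,\qquad \|U\|_2^2+\operatorname{Tr}\Gamma\le\Lambda,\qquad\|U\|_2^2\le u\Lambda.\tag{7}$$
*Moreover, $\tilde P:=VV^*$ is a state, $\tilde P\le e^{n\varepsilon}Q$, and for every test $T$ and every $\lambda>0$,*
$$\tilde P(T)\le\Big(\exp\big((1+\lambda)e^{\lambda\varepsilon}v\big)\,Q(T)\Big)^{\lambda/(1+\lambda)}.\tag{8}$$

See Appendix B for the proof. The decomposition yields an inequality of the form (1).

**Theorem 3.** *Let $P$ be $(\varepsilon,\delta)$-private of type $N$. Let $t>0$, $\beta\in(0,1)$ and $\ell:=\log(1/\beta)$. Every test $T$ satisfies*
$$P(T)\le(1+t)\big(e^{\kappa}Q(T)+\beta\big)+(1+u/t)\Lambda,\tag{9}$$
*where $\kappa:=\min\big\{n\varepsilon,\ e^{3\sqrt{\ell/n}}\big(v+2\sqrt{v\ell}\big)\big\}$.*

**Corollary 4.** *There is an absolute constant $C$ such that every $(\varepsilon,\delta)$-private state with $0<\varepsilon\le1/2$ satisfies, for all $\beta\in(0,1)$,*
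$$I_\infty^{\beta+10n\delta}(P\Vert Q)\le C\Big(n\varepsilon^2+\varepsilon\sqrt{n\log(2/\beta)}\Big).$$

Both are proved in Appendix C. Table I compares them with earlier bounds.

**Table I.** Max-information of private learners on independent records.

| Setting | Bound on $I^\tau_\infty$ | $\tau$ | Source |
|---|---|---|---|
| Classical, $\delta=0$ | $n\varepsilon^2/2+\varepsilon\sqrt{n\log(2/\beta)/2}$ | $\beta$ | [8] |
| Classical | $O(n\varepsilon^2+n\sqrt{\delta/\varepsilon})$ | $e^{-n\varepsilon^2}+O(n\sqrt{\delta/\varepsilon})$ | [2], used in [1] |
| Classical, $\varepsilon\sqrt{n\log(1/\delta)}$ small | $O(\varepsilon\sqrt{n\log(1/\delta)})$ | $O(n\delta)$ | from [9, Lemma 14] |
| Quantum | $O(n\varepsilon^2+\varepsilon\sqrt{n\log(2/\beta)})$ | $\beta+10n\delta$ | Corollary 4 |
| Quantum, asymptotic | the exact value (3) | at least $(1+\theta)n\delta$ | Theorem 1 |

### A. Discussions

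**Why an amplitude error appears.** Classically, $E_{e^\varepsilon}(\rho\Vert\rho')\le\delta$ means that deleting mass $\delta$ from $\rho$ leaves a measure below $e^\varepsilon\rho'$. This fails for states. Two pure states at angle $\varphi$ satisfy $E_{e^\varepsilon}\le\delta$ with $\delta=\sin^2\varphi/(1-e^{-\varepsilon})$. A positive operator below a multiple of the second state is itself such a multiple. Its trace distance from the first state is therefore at least of order $\sqrt{\varepsilon\delta}$, which can be much larger than $\delta$. The term $U$ absorbs this discrepancy.

**The factor of two.** Consider a classical $\varepsilon$-DP algorithm with output $W$, and let $\xi_k=\log\big(P(Z_k|W,Z_{<k})/P(Z_k)\big)$. Given $(W,Z_{<k})$, this variable lies in an interval of length $\varepsilon$, and $e^{-\xi_k}$ has mean one. Hoeffding's lemma bounds its conditional mean by $\varepsilon^2/8$. The Azuma–Hoeffding inequality then gives
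$$I^\tau_\infty\le n\varepsilon^2/8+\varepsilon\sqrt{n\log(1/\tau)/2}$$
on every alphabet. This is (3) with $\chi=1/2$. Hence quantum outputs gain nothing to first order on binary records, while on large alphabets they double the effective number of records.

**The reference system is needed for entangled records.** Let $d=2^n$ be large. By [10], a uniform mixture of $m=O(d\log d/\varepsilon^2)$ suitable unitaries maps every state to within $\varepsilon/(3d)$ of $I/d$ in operator norm. This channel is $\varepsilon$-DP for all pairs of inputs without a reference. On halves of $n$ Bell pairs, however, $P$ has rank at most $m$ and $Q=I/d^2$. Testing the support of $P$ gives $I_\infty^{1/2}\ge n\log2-O(\log(n/\varepsilon))$.

## V. Generalization Error Bounds

Let $\mathrm{gen}$ be the real outcome of a measurement on $BR_1\cdots R_n$, interpreted as population loss minus empirical loss. As in [1], we assume that it concentrates when the model is independent of the data:
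$$Q(|\mathrm{gen}|\ge\eta)\le2\exp\big(-n\eta^2/(2\sigma^2)\big)\qquad\text{for all }\eta>0.\tag{10}$$
For example, suppose $B$ holds a classical hypothesis $w$, and a loss observable $L_w$ with spectrum in an interval of length $2\sigma$ is measured on each $R_k$. Then (10) is Hoeffding's inequality.

**Corollary 5.** *If $P$ is $(\varepsilon,\delta)$-private of type $N$, $0<\varepsilon<\log 2$, and (10) holds, then*
$$P(|\mathrm{gen}|\ge\eta)\le3\exp\Big(e^\varepsilon v-\frac{n\eta^2}{4\sigma^2}\Big)+2\Lambda.$$
*If $\varepsilon\to0$, $n\varepsilon^2\to\infty$ and $n\delta\to0$, then for every fixed $\theta>0$,*
$$P\Big(|\mathrm{gen}|\ge(1+\theta)\,\sigma\varepsilon\sqrt{\chi/2}\Big)\to0,$$
*and the constant $\sqrt{\chi/2}$ cannot be lowered.*

*Proof.* By (7), $P(T)\le2\tilde P(T)+2\Lambda$. Apply (8) with $\lambda=1$ for the first claim and with $\lambda=\theta$ for the second. For sharpness, take the learner of Appendix D and set $\mathrm{gen}=\frac\sigma n\sum_kx_k$. Then (10) holds, and under $P$ this variable concentrates at $\sigma b\sim\sigma\varepsilon\sqrt{\chi/2}$. ∎

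The corresponding classical bound in [1, Sec. VI] needs $\delta\ll\varepsilon/n^2$. Corollary 5 needs only $\delta\ll1/n$.

## VI. Composition of Differential Privacy

Definition 2 does not require $\omega_k$ to be a marginal of $P$. This gives a quantum form of the strong composition theorem [11], up to constants.

**Corollary 6.** *Let $0<\varepsilon\le1/4$. Suppose $E_{e^\varepsilon}(\rho_k\Vert\omega_k)\le\delta$ and $E_{e^\varepsilon}(\omega_k\Vert\rho_k)\le\delta$ for $k=1,\dots,n$. For every $\beta\in(0,1)$,*
$$E_\gamma\Big(\bigotimes_k\rho_k\Big\Vert\bigotimes_k\omega_k\Big)\le\beta+23n\delta\quad\text{with}\quad\log\gamma=4C\Big(n\varepsilon^2+\varepsilon\sqrt{n\log(2/\beta)}\Big).$$

*Proof.* Write $\rho_k\le e^\varepsilon\omega_k+\Delta_1$ and $\omega_k\le e^\varepsilon\rho_k+\Delta_2$, with $\Delta_1,\Delta_2\ge0$ of trace at most $\delta$. Then
$$\rho_k\otimes\omega_k\le e^{2\varepsilon}\omega_k\otimes\rho_k+e^\varepsilon\omega_k\otimes\Delta_2+\Delta_1\otimes\omega_k.$$
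So $\bigotimes_k\rho_k$, with trivial $B$, is $(2\varepsilon,2.3\delta)$-private relative to the $\omega_k$. Apply Corollary 4. ∎

## VII. Data Memorization

Consider the supersample setting of [12] and [1, Sec. VII]. Fix $n$ pairs of examples. A uniform $J\in\{0,1\}^n$ selects one example from each pair, and an $(\varepsilon,\delta)$-DP learner outputs the state $\rho_J$. An auditor with a candidate selector $j$ applies a test $T_j$ to the model. For an independent copy $J'$ of $J$, let
$$p:=\mathbf E\operatorname{Tr}[T_J\rho_J],\qquad q:=\mathbf E\operatorname{Tr}[T_{J'}\rho_J].$$

**Corollary 7.** *Let $\varepsilon\to0$ and $n\varepsilon^2\to\infty$. If $p-n\delta$ is bounded below by a positive constant, then*
$$q\ge\exp\big(-(1+o(1))\,n\varepsilon^2/8\big).$$

*Proof.* Apply (9) with $N=2$ to $T=\sum_j|j\rangle\langle j|\otimes T_j$. Take $t$ to be a large constant and then $\beta$ to be a small one. This gives $q=\Omega(e^{-\kappa})$, with $\kappa\sim n\varepsilon^2/8$. ∎

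The construction of Appendix D attains this exponent, and for $N=2$ it is classical randomized response. If the false candidate is instead a fresh dataset over a large alphabet, Theorem 1 shows that the optimal exponent doubles.

## VIII. Concluding Remarks and Limitations

Approximate privacy controls the hockey-stick divergence between a quantum learner and its independent records, with no dependence on dimension. The threshold on the failure probability is $n\delta$. Above it, the effect of noncommutativity is, to first order, a factor of at most two in the effective sample size.

The constants are exact only in the regime of Theorem 1. We do not determine the limit when $n\varepsilon^2$ stays bounded or when $\tau/(n\delta)\to1$. The decomposition requires $\varepsilon<\log2$, and it bounds $E_\gamma(P\Vert Q)$ but not the reverse divergence. Independence of the records cannot simply be dropped, even classically [2].

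## Appendix A. More on Related Work

**Max-Information.** The notion and its bound for pure DP are due to [8]. Exposing the records one at a time, as we do, is the strategy of [2]. That analysis was refined in [13], and [14] gives explicit classical bounds for approximate and Rényi DP. Errors of order $n\delta$ were obtained classically in [9] when the total privacy loss is small, and in [15] for the number of correct membership guesses.

**Quantum Privacy.** The link between privacy and generalization for quantum learners is studied in [5], [6]. Aaronson and Rothblum [16] relate pure DP on product states to gentle measurement, at the same scale $\varepsilon\sqrt n$. Composition is studied in [4], [17], [18]. The bounds we know of for approximate DP against joint measurements either multiply $\delta$ by an exponential of the accumulated privacy loss or replace it by $\sqrt\delta$.

For a single record, quantum outputs are known to give no advantage on binary alphabets and to give an advantage on larger ones [19], [20]. We claim no novelty for the one-record mechanism in Appendix D. The content of Theorem 1 is that neither joint processing, nor entangled records, nor $\delta>0$ improves on its tensor power above the threshold.

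**Techniques.** Smoothing at the level of square roots goes back to Datta and Renner [21]. The splitting of an increment in (15) into bounded, row, column and trace-class parts resembles the noncommutative Gundy decomposition [22]. We also use Douglas's factorization argument and Hoeffding's projection. Inequality (8) is proved by bounding a sandwiched Rényi divergence.

## Appendix B. Proof of Theorem 2

### A. One Record

Fix a space $\mathcal H$, a state $\omega$ on $R$, a copy $R'$ of $R$, and their swap $F$. Let $\Omega:=\omega\otimes\omega$, and define
$$\mathcal E(X):=\operatorname{Tr}_R[\omega_R^{1/2}X\omega_R^{1/2}],\qquad\mathcal E'(X):=\operatorname{Tr}_{R'}[\omega_{R'}^{1/2}X\omega_{R'}^{1/2}].$$
These maps are positive and unital, and they commute. A factor that acts trivially on the traced system can be pulled out of them on either side.

Call $X$ *even* if $FXF=X$ and *odd* if $FXF=-X$. The product of an even and an odd operator is odd. An odd operator has zero partial trace over $RR'$.

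**Lemma 8.** *Let $\rho$ be a state on $\mathcal HR$, and suppose that $\pi:=\rho\otimes\omega$ satisfies $E_{e^\varepsilon}(\pi\Vert F\pi F)\le\delta$. If $N<\infty$, suppose also that $R$ is classical with at most $N$ values, as in Definition 2. Let $G$ and $\Gamma\ge0$ be operators on $\mathcal H$ with $\operatorname{Tr}_R\rho\le GG^*+\Gamma$.*

*Then there are operators $K=K^*$, $h$ and $\Gamma_+\ge0$ on $\mathcal HR$ with the following properties, where $M:=I+K$.*

1. *$\|K\|\le a$, $\ \mathcal E(K)=0$, and $\mathcal E(K^2)\le\frac12\chi a^2I$.*
2. *$\operatorname{Tr}[h(X\otimes\omega^{1/2})]=0$ for all $X$ on $\mathcal H$, and $\|h\|_2^2\le a(a\operatorname{Tr}\Gamma+2\delta)$.*
3. *$\rho\le G_+G_+^*+\Gamma_+$, where $G_+:=(G\otimes\omega^{1/2})M^{1/2}+hM^{-1/2}$.*
4. *$\operatorname{Tr}\Gamma_++\|hM^{-1/2}\|_2^2\le\operatorname{Tr}\Gamma+\frac{1+a}{1-a}\delta$.*

*Proof.* **Step 1: an order bound.** Let $\rho_0:=\operatorname{Tr}_R\rho$ and $Y:=\pi-F\pi F$. Then $Y$ is odd, and
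$$\operatorname{Tr}_{R'}Y=\rho-\rho_0\otimes\omega.\tag{11}$$
By hypothesis, $\pi\le e^\varepsilon F\pi F+D_0$ for $D_0:=[\pi-e^\varepsilon F\pi F]_+$, which has trace at most $\delta$. Tracing out $R'$ gives $\rho\le e^\varepsilon\rho_0\otimes\omega+\operatorname{Tr}_{R'}D_0$. Therefore
$$Y\le(1-e^{-\varepsilon})\pi+e^{-\varepsilon}D_0\le a\,\rho_0\otimes\Omega+\Delta_0,$$
where
$$\Delta_0:=(1-e^{-\varepsilon})(\operatorname{Tr}_{R'}D_0)\otimes\omega+e^{-\varepsilon}D_0$$
is positive with trace at most $\delta$. Conjugating by $F$ gives the corresponding bound on $-Y$. Put $\Delta:=\Delta_0+F\Delta_0F$, which is even and has trace at most $2\delta$. We obtain
$$\pm Y\le\Theta:=a\,(GG^*+\Gamma)\otimes\Omega+\Delta.\tag{12}$$

**Step 2: factorization.** Let $\hat\Gamma:=\Gamma\otimes\Omega$, and define the even operators
$$C_1:=\sqrt a\,G\otimes\Omega^{1/2},\qquad C_2:=\sqrt a\,\hat\Gamma^{1/2},\qquad C_3:=\Delta^{1/2}.$$
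The row $\mathbf C=(C_1\ C_2\ C_3)$ satisfies $\mathbf C\mathbf C^*=\Theta$. By (12), $Y$ vanishes on the kernel of $\Theta$. Taking inverses on the support, let $L:=\mathbf C^*\Theta^{-1}Y\Theta^{-1}\mathbf C$. This is a Hermitian $3\times3$ block matrix whose blocks $L_{ij}$ are odd. Since $\mathbf C^*\Theta^{-1}\mathbf C$ is a projection, (12) gives
$$\|L\|\le1,\qquad Y=\sum_{i,j}C_iL_{ij}C_j^*.\tag{13}$$

Write $s:=\omega_{R'}^{1/2}$ and $\bar G:=G\otimes\omega_R^{1/2}$, so that $C_1=\sqrt a\,\bar Gs$. Define
$$\begin{aligned}
K&:=a\,\mathcal E'(L_{11}),\\
h&:=\sqrt a\operatorname{Tr}_{R'}\big[(C_2L_{21}+C_3L_{31})s\big],\\
D_1&:=\operatorname{Tr}_{R'}\big[C_2L_{22}C_2+C_2L_{23}C_3+C_3L_{32}C_2\big],\\
D_2&:=\operatorname{Tr}_{R'}\big[C_3L_{33}C_3\big].
\end{aligned}\tag{14}$$
Tracing out $R'$ in (13) and using (11),
$$\rho-\rho_0\otimes\omega=\bar GK\bar G^*+h\bar G^*+\bar Gh^*+D_1+D_2.\tag{15}$$
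Oddness gives $\operatorname{Tr}D_1=\operatorname{Tr}D_2=0$. Also $\|D_2\|_1\le\operatorname{Tr}\Delta\le2\delta$, so
$$\operatorname{Tr}[D_2]_+\le\delta.\tag{16}$$

**Step 3: property 1.** Let $H:=\mathcal E'(L_{11})$ and $H':=FHF$. Then $\|H\|\le1$. Oddness gives $\mathcal E(L_{11})=-H'$ and $\mathcal E(H)=\mathcal E'(H')=0$.

Write $\mathbb E:=\mathcal E\mathcal E'$ and $m:=\mathcal E(H^2)=\mathcal E'(H'^2)$. Pulling factors out, we find
$$\mathbb E(L_{11}H)=m,\qquad\mathbb E(L_{11}H')=-m,\qquad\mathbb E(HH')=0.$$
The same identities hold with the factors reversed. Hence
$$0\le\mathbb E\big((L_{11}-H+H')^2\big)=\mathbb E(L_{11}^2)-2m.$$
Since $\mathbb E(L_{11}^2)\le I$ and $K=aH$, this proves property 1 for $N=\infty$.

If $R$ is classical, then $Y$, $\Theta$ and the $C_i$ commute with the basis projections $\Pi_{zz'}$ of $RR'$. Hence $L_{11}$ does too. On the range of $\Pi_{zz}$ the swap is the identity, so the odd operator $L_{11}$ vanishes there. Thus $L_{11}^2\le I-\sum_z\Pi_{zz}$, and
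$$\mathbb E(L_{11}^2)\le\Big(1-\sum_z\omega(z)^2\Big)I\le\chi I.$$

**Step 4: property 2.** We have
$$\operatorname{Tr}[h(X\otimes\omega^{1/2})]=\sqrt a\operatorname{Tr}\big[(C_2L_{21}+C_3L_{31})(X\otimes\Omega^{1/2})\big]=0,$$
because the operator on the right is odd. The map $A\mapsto\operatorname{Tr}_{R'}[As]$ is the adjoint of the Hilbert–Schmidt isometry $A\mapsto A\otimes\omega^{1/2}$, so it is a contraction. The column with entries $L_{21},L_{31}$ has operator norm at most one. Therefore
$$\|h\|_2^2\le a\big(\|C_2\|_2^2+\|C_3\|_2^2\big)\le a(a\operatorname{Tr}\Gamma+2\delta).$$

**Step 5: properties 3 and 4.** Let $c:=a/(1-a)$, and consider
$$\mathbf L:=\begin{pmatrix}I+aL_{11}&aL_{12}&\sqrt aL_{13}\\ aL_{21}&I+aL_{22}&\sqrt aL_{23}\\ \sqrt aL_{31}&\sqrt aL_{32}&cI\end{pmatrix},\qquad \mathbf Z:=\begin{pmatrix}s&0&0\\0&\hat\Gamma^{1/2}&\Delta^{1/2}\end{pmatrix}.$$
The upper left $2\times2$ corner of $\mathbf L$ is at least $(1-a)I$, and the column beside it has norm at most $\sqrt a$. Since $(1-a)c=a$, it follows that $\mathbf L\ge0$. Taking partial traces block by block,
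$$0\le\operatorname{Tr}_{R'}[\mathbf Z\mathbf L\mathbf Z^*]=\begin{pmatrix}M&h^*\\h&\Gamma\otimes\omega+D_1+c\operatorname{Tr}_{R'}\Delta\end{pmatrix}.$$
As $M\ge(1-a)I>0$, the Schur complement
$$\Sigma:=\Gamma\otimes\omega+D_1+c\operatorname{Tr}_{R'}\Delta-hM^{-1}h^*$$
is positive. Set $\Gamma_+:=\Sigma+[D_2]_+$. By (16),
$$\operatorname{Tr}\Gamma_++\|hM^{-1/2}\|_2^2\le\operatorname{Tr}\Gamma+(2c+1)\delta,$$
which is property 4. Finally,
$$G_+G_+^*=\bar GM\bar G^*+h\bar G^*+\bar Gh^*+hM^{-1}h^*.$$
Combining this with (15) and $\rho_0\otimes\omega\le\bar G\bar G^*+\Gamma\otimes\omega$ yields
$$\rho\le G_+G_+^*+\Gamma\otimes\omega+D_1+D_2-hM^{-1}h^*\le G_+G_+^*+\Gamma_+.$$
This is property 3. ∎

### B. Proof of (7)

Let $P_k$ and $Q_k$ be the marginals of $P$ and $Q$ on $BR_1\cdots R_k$. We construct $V_k$, $U_k$ and $\Gamma_k$ with
$$P_k\le(V_k+U_k)(V_k+U_k)^*+\Gamma_k,$$
starting from $V_0=P_B^{1/2}$ and $U_0=\Gamma_0=0$.

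Tracing out $R_{k+1}\cdots R_n$ in (5) shows that Lemma 8 applies with $\rho=P_k$, $\omega=\omega_k$, $G=V_{k-1}+U_{k-1}$ and $\Gamma=\Gamma_{k-1}$. Call the resulting operators $M_k=I+K_k$, $h_k$ and $\Gamma_k$, and put
$$V_k:=(V_{k-1}\otimes\omega_k^{1/2})M_k^{1/2},\qquad U_k:=(U_{k-1}\otimes\omega_k^{1/2})M_k^{1/2}+h_kM_k^{-1/2}.$$
Property 3 is the required inequality for $P_k$.

Because $\mathcal E(M_k)=I$, the map $X\mapsto(X\otimes\omega_k^{1/2})M_k^{1/2}$ preserves the Hilbert–Schmidt norm. In particular, $V_kV_k^*$ is a state. The two summands of $U_k$ have inner product $\operatorname{Tr}[h_k(U_{k-1}^*\otimes\omega_k^{1/2})]$, which is zero by property 2. Hence
$$\|U_k\|_2^2=\|U_{k-1}\|_2^2+\|h_kM_k^{-1/2}\|_2^2.\tag{17}$$
Property 4 and induction now give
$$\|U_k\|_2^2+\operatorname{Tr}\Gamma_k\le\frac{1+a}{1-a}\,k\delta\le\Lambda.$$
Summing (17), and using property 2 together with $n\delta\le\Lambda$,
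$$\|U_n\|_2^2\le\frac{na(a\Lambda+2\delta)}{1-a}\le\frac{na^2+2a}{1-a}\,\Lambda.$$
So $V:=V_n$, $U:=U_n$ and $\Gamma:=\Gamma_n$ satisfy (7). Also, $M_k\le e^\varepsilon I$ gives $V_kV_k^*\le e^\varepsilon V_{k-1}V_{k-1}^*\otimes\omega_k$, and therefore $\tilde P\le e^{n\varepsilon}Q$.

### C. Proof of (8)

We use the Lieb–Thirring inequality [23]: for $A_1,A_2\ge0$ and $r\ge1$,
$$\operatorname{Tr}\big(A_2^{1/2}A_1A_2^{1/2}\big)^r\le\operatorname{Tr}[A_1^rA_2^r].\tag{18}$$

Let $p:=1+\lambda$ and $q:=p/\lambda$, which are conjugate exponents. By construction, $V_k=Q_k^{1/2}X_k$, where $X_0=I$ and $X_k=(X_{k-1}\otimes I)M_k^{1/2}$. The operators $\Phi_k:=X_k^*Q_k^{1/p}X_k$ satisfy $\operatorname{Tr}\Phi_0^p=1$ and
$$\Phi_k=M_k^{1/2}\big(\Phi_{k-1}\otimes\omega_k^{1/p}\big)M_k^{1/2}.$$
By (18),
$$\operatorname{Tr}\Phi_k^p\le\operatorname{Tr}\big[(\Phi_{k-1}^p\otimes\omega_k)M_k^p\big]=\operatorname{Tr}\big[\Phi_{k-1}^p\,\mathcal E(M_k^p)\big].$$
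For $|x|\le a$, Taylor's theorem gives
$$(1+x)^p\le1+px+\frac{p\lambda e^{\lambda\varepsilon}}{2(1-a)}x^2.$$
Apply this to $K_k$ and use property 1. We get $\mathcal E(M_k^p)\le(1+p\lambda e^{\lambda\varepsilon}v/n)I$, and so
$$\operatorname{Tr}\Phi_n^p\le\exp(p\lambda e^{\lambda\varepsilon}v).$$

For a test $T$, write
$$\tilde P(T)=\operatorname{Tr}\Big[\big(Q^{\frac1{2q}}TQ^{\frac1{2q}}\big)\big(Q^{\frac1{2p}}X_nX_n^*Q^{\frac1{2p}}\big)\Big].$$
By (18), the $q$-th power of the first factor has trace at most $\operatorname{Tr}[QT^q]\le Q(T)$. The second factor has the same spectrum as $\Phi_n$. Hölder's inequality for Schatten norms gives
$$\tilde P(T)\le Q(T)^{1/q}\exp(\lambda e^{\lambda\varepsilon}v),$$
which is (8). This completes the proof of Theorem 2. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 4

### A. Proof of Theorem 3

Take $\lambda:=\sqrt{\ell/v}$, and let $\kappa':=(1+\lambda)e^{\lambda\varepsilon}v+\ell/\lambda$. Then (8) reads
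$$\tilde P(T)\le\big(e^{\kappa'}Q(T)\big)^{\lambda/(1+\lambda)}\beta^{1/(1+\lambda)}\le e^{\kappa'}Q(T)+\beta.$$
Since $v\ge n\varepsilon^2/8$, we have $\lambda\varepsilon\le3\sqrt{\ell/n}$. Hence $\kappa'\le e^{3\sqrt{\ell/n}}(v+2\sqrt{v\ell})$. Together with $\tilde P\le e^{n\varepsilon}Q$, this gives $\tilde P(T)\le e^\kappa Q(T)+\beta$.

Expanding $(\sqrt tV-U/\sqrt t)(\sqrt tV-U/\sqrt t)^*\ge0$ and using (7), we obtain
$$P\le(1+t)\tilde P+(1+1/t)UU^*+\Gamma.$$
The last two terms have total trace at most $\Lambda+u\Lambda/t$. This proves (9). ∎

### B. Proof of Corollary 4

Apply Theorem 3 with $t=u\le1$, and with $\beta/2$ in place of $\beta$. For $\varepsilon\le1/2$ we have $(1+a)/(1-a)<5$, so the additive term in (9) is at most $\beta+10n\delta$. The logarithm of the coefficient of $Q(T)$ is at most $u+\kappa$, and $u=O(n\varepsilon^2+\varepsilon)$.

Let $\ell=\log(2/\beta)\ge\log2$. If $\ell\le n$, then $\kappa\le e^3(v+2\sqrt{v\ell})$ with $v=O(n\varepsilon^2)$. If $\ell>n$, then $\kappa\le n\varepsilon\le\varepsilon\sqrt{n\ell}$. The claim follows in both cases. ∎

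## Appendix D. Proof of Theorem 1

### A. Upper Bound

In Theorem 3, take
$$t:=\frac3\theta,\qquad\beta:=\frac{\theta\tau}{2(1+\theta)(1+t)}.$$
Since $a\to0$, for large $n$ we have
$$(1+u/t)\Lambda\le(1+\theta/2)\,n\delta\le\frac{1+\theta/2}{1+\theta}\,\tau.$$
The additive term in (9) is then at most $\tau$, so $\mathsf M_N\le\kappa+\log(1+t)$. Here $\ell=\log(1/\tau)+O(1)=o(n)$, and $v\sim\chi n\varepsilon^2/4\to\infty$. Therefore
$$\mathsf M_N\le(1+o(1))\Big(v+2\sqrt{v\log(1/\tau)}\Big),$$
which is the upper bound in (3).

### B. Lower Bound

Let $N$ be finite. For $N=\infty$, use the same construction with alphabet size $n$.

**The learner.** Let $y_1,\dots,y_N\in\mathbb R^{N-1}$ be unit vectors forming a regular simplex. They sum to zero, and distinct ones have inner product $-1/(N-1)$. Let $S_1,\dots,S_{N-1}$ be anticommuting traceless Hermitian unitaries on a space of dimension $d$, for example Jordan–Wigner strings. For real $y$, anticommutation gives $(\sum_jy^{(j)}S_j)^2=|y|^2I$. Define
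$$O_z:=\sum_jy_z^{(j)}S_j,\qquad b:=\frac{a}{\sqrt{a^2+2e^\varepsilon/\chi}},\qquad\rho_z:=\frac{I+bO_z}{d}.$$
For $z\ne z'$,
$$\|O_z-e^\varepsilon O_{z'}\|=|y_z-e^\varepsilon y_{z'}|=\sqrt{a^2+2e^\varepsilon/\chi}=a/b.$$
Consequently
$$e^\varepsilon\rho_{z'}-\rho_z=\frac{aI-b(O_z-e^\varepsilon O_{z'})}{d}\ge0.$$
The learner that outputs $\rho_{Z_1}\otimes\cdots\otimes\rho_{Z_n}$ is thus $(\varepsilon,0)$-DP. Note that $b^2\sim\chi\varepsilon^2/2$.

**The test.** Let the $Z_k$ be i.i.d. uniform, so that $P_B$ is maximally mixed. Read $Z_k$ and measure $O_{Z_k}$ on the $k$-th output factor, obtaining $x_k\in\{\pm1\}$. The outcomes are i.i.d., with mean $b$ under $P$ and mean $0$ under $Q$. Their log-likelihood ratio is
$$\tfrac n2\log(1-b^2)+\operatorname{artanh}(b)\sum_kx_k.$$
Let $T$ be the event $\sum_kx_k\ge nb+r\sqrt n$. On $T$, the log-likelihood ratio is at least
$$g:=n\big(\tfrac12\log(1-b^2)+b\operatorname{artanh}b\big)+r\sqrt n\operatorname{artanh}b.$$
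The first term is $(1+o(1))nb^2/2$, and the second is $(1+o(1))rb\sqrt n$. Since $Q(T)\le e^{-g}P(T)$,
$$I^\tau_\infty(P\Vert Q)\ge g+\log\big(1-\tau/P(T)\big)\qquad\text{whenever }P(T)>\tau.\tag{19}$$

**The choice of $r$.** By passing to subsequences, we may assume that $\ell_0:=\log(1/\tau)$ is bounded or tends to infinity.

If $\ell_0$ is bounded, take $r=-\sqrt{2/\theta}$. Chebyshev's inequality gives $P(T)\ge1-\theta/2$, so the logarithm in (19) is bounded. Since $nb^2\to\infty$, we get $I_\infty^\tau\ge(1-o(1))\chi n\varepsilon^2/4$. The second term of (3) is negligible in this case.

If $\ell_0\to\infty$, fix $\zeta\in(0,1)$ and take $r=(1-\zeta)\sqrt{2\ell_0}$, which is $o(\sqrt n)$. The interval $[nb+r\sqrt n,\ nb+(r+1)\sqrt n]$ contains order $\sqrt n$ possible values of $\sum_kx_k$. By Stirling's formula, each has probability at least $n^{-1/2}e^{-(1+o(1))r^2/2}$ under $P$. Hence $P(T)\ge e^{-(1+o(1))r^2/2}\ge2\tau$ for large $n$. By (19),
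$$I^\tau_\infty\ge(1-o(1))\Big(\frac{\chi n\varepsilon^2}{4}+(1-\zeta)\,\varepsilon\sqrt{\chi n\ell_0}\Big).$$
Letting $\zeta\to0$ completes the proof of (3).

### C. Below the Threshold

We use the standard mechanism that discloses a random record. Let the $Z_k$ be uniform on an alphabet of size $N'$. With probability $\min\{1,n\delta\}$, output $(k,Z_k)$ for a uniformly random index $k$. Otherwise, output a fixed symbol. This algorithm is $(0,\delta)$-DP.

Let $T$ be the event that the output is a pair $(k,z)$ with $z=Z_k$. Then $P(T)=\min\{1,n\delta\}>\tau$, while $Q(T)\le1/N'$. Letting $N'\to\infty$ shows that $\mathsf M_\infty=\infty$. ∎
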